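\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\RL}{R^*_{\mathrm{leaf}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The optimal risk of broadcasting on random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bit spreads from the root of a uniform random recursive tree and is flipped with probability $q$ on each edge. One must guess it from the unlabeled tree and either all the bits or only those of the leaves. Addario-Berry, Devroye, Lugosi, and Velona proved that the asymptotic optimal risk is at least $q/2$, and that it is at most $q$ in the first problem and at most $13q$ in the second. We show that the two problems have the same asymptotic risk for every $q\ne1/2$. We identify the best constant $\kappa$ for which this risk is at most $\kappa q$, and prove that $0.98<\kappa<0.996$. We also show that the risk exceeds $q/2$ by an amount of exact order $q(1-q)^2$, uniformly in $q$. Near $q=1/2$, the leaf bits pass from being useless to being as good as all the bits at $|1-2q|\sim\sqrt{\log\log n/\log n}$. For linear preferential attachment trees the two problems are again equivalent when $q\neq 1/2$, and we determine all $q$ for which one can beat random guessing.
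\end{abstract}

\noindent\emph{Keywords:} broadcasting problem, Bayes risk, uniform attachment, preferential attachment.

\tableofcontents

\section{Introduction}

\subsection{The broadcasting problem}

Let $T_n$ be a \emph{uniform random recursive tree} (URRT) with $N=n+1$ vertices. It starts from the root $0$, and each vertex $i=1,\dots,n$ in turn picks its parent $p_i$ uniformly from $\{0,\dots,i-1\}$. The root carries a uniform bit $B_0\in\{-1,1\}$, and $B_i=B_{p_i}Z_i$ for $i\ge1$. Here the signs $Z_i$ are independent of each other and of everything else, and $\P\{Z_i=-1\}=q\in[0,1]$. Throughout, we put
\[
\theta=\E Z_i=1-2q .
\]

A statistician who knows $q$ sees the tree with its labels erased and has to guess $B_0$. In the \emph{root-bit reconstruction problem} all bits are visible. In \emph{reconstruction from leaf bits} only the bits at vertices of degree one are visible. Denote the smallest probabilities of error in these problems by $R^*(n,q)$ and $\RL(n,q)$, and their upper limits as $n\to\infty$ by $R^*(q)$ and $\RL(q)$.

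Both problems are due to Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV}. Their Proposition 1 and Theorem 1 give
\begin{equation}\label{eq:old}
q/2\le R^*(q)\le q,\qquad q/2\le \RL(q)\le 13q .
\end{equation}
Their Theorem 2 says that $R^*(q)<1/2$ exactly when $q\neq1$, and that $\RL(q)<1/2$ exactly when $q\notin\{1/2,1\}$. The upper bounds come from rules that are simpler than the optimal one. In this paper we work with the optimal rule itself, so we begin by describing it.

It is convenient to erase the labels by giving the vertices new names according to a uniform random permutation. Call the resulting tree $T$, and let $\pi(v)$ be the conditional probability, given $T$, that $v$ is the root. We write $T^v_{u\downarrow}$ for the subtree formed by $u$ and its descendants when $v$ is taken as the root, and $u\sim v$ when $u$ and $v$ are adjacent. The first two parts of the next proposition are known; see \cite{ADLV,BDL,CX,SZ}.

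\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] For any random rooted tree, the conditional law of the root given $T$ and all the bits is $\pi$. Consequently
\[
R^*(n,q)=\tfrac12-\tfrac12\E|M|,\qquad\text{where } M=\sum_v\pi(v)B_v .
\]
\item[(b)] For the URRT, $\pi(v)/\pi(u)=|T^u_{v\downarrow}|/|T^v_{u\downarrow}|$ whenever $u\sim v$.
\item[(c)] For the URRT, $R^*(n,q)$ is nondecreasing in $n$. In particular, it converges to $R^*(q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
A bit configuration with $k$ disagreeing edges has probability $\frac12q^k(1-q)^{n-k}$ wherever the root is. So the bits do not change the posterior of the root, and $M$ is the conditional expectation of $B_0$. This gives (a).

All $n!$ recursive trees are equally likely. Hence $\pi(v)$ is proportional to the number of labelings of $T$ that increase away from $v$, which is $N!/\prod_w|T^v_{w\downarrow}|$ by the hook length formula. Moving the root across an edge changes only the factors at its two ends, which gives (b).

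For (c), a statistician who sees $T_n$ and its bits can simulate the next vertex and its bit, and then use any rule designed for $T_{n+1}$.
\end{proof}

We will often use (a) in the following form. If $f(v)$ is determined by $v$, $T$ and the bits, then
\begin{equation}\label{eq:reroot}
\E\sum_v\pi(v)f(v)=\E f(0).
\end{equation}

\subsection{Main results}

Our first result replaces both upper bounds in \eqref{eq:old} by the best possible linear bound.

\begin{tcolorbox}
\begin{theorem}\label{thm:linear}
For the uniform random recursive tree, let $\kappa$ be the constant defined by \eqref{eq:kappa}. Then $0.98<\kappa<0.996$,
\[
R^*(q)\le\kappa q\quad\text{for all } q\in[0,1],\qquad
\RL(q)\le\kappa q\quad\text{for all } q\ne1/2,
\]
and
\[
\lim_{q\downarrow0}\frac{R^*(q)}q=\lim_{q\downarrow0}\frac{\RL(q)}q=\kappa .
\]
\end{theorem}
\end{tcolorbox}

The value $q=1/2$ must be excluded because $\RL(1/2)=1/2$. If one asks for a bound on all of $[0,1]$, the constant $13$ therefore becomes $1$, and this is optimal. The theorem also shows that the centroid rule of \cite{ADLV}, whose risk is asymptotic to $q$ as $q\downarrow0$, is not optimal to first order, although it comes within about two percent.

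The second result covers the whole range of $q$. Put $\Lambda(t)=(2^t-1)/t$, with $\Lambda(0)=\log2$.

\begin{tcolorbox}
\begin{theorem}\label{thm:range}
For the uniform random recursive tree and all $q\in[0,1]$,
\[
\frac q2+\frac{q(1-q)^2}{6}\;\le\; R^*(q)\;\le\;\min\Big\{\frac q2+8q(1-q)^2,\;\; q\Lambda(1-2q)\Big\}.
\]
The same bounds hold for $\RL(q)$ when $q\neq1/2$.
\end{theorem}
\end{tcolorbox}

Thus the lower bound $q/2$ is attained only at $q=0$ and $q=1$. As $q\uparrow1$, the largest possible advantage over a coin toss is
\[
\tfrac12-R^*(q)=\tfrac12(1-q)+O\big((1-q)^2\big).
\]
In \cite{ADLV} this advantage was shown to be positive, with no explicit bound for $q>1/2$.

The statements about leaf bits follow from a comparison of the two problems that holds for every $n$.

\begin{tcolorbox}
\begin{theorem}\label{thm:leaf}
For the uniform random recursive tree, let $n\ge1$, $q\in[0,1]$ and $\lambda=\theta^2n^{\theta^2}$. Then
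\[
0\le\RL(n,q)-R^*(n,q)\le3\lambda^{-1/34}
\qquad\text{and}\qquad
\RL(n,q)\ge\frac12-\sqrt{\frac\lambda2}-\frac1{2n}.
\]
In particular, $\RL(q)=R^*(q)$ for every $q\ne1/2$.
\end{theorem}
\end{tcolorbox}

So $\RL$ has an isolated jump at $q=1/2$, and Theorem \ref{thm:leaf} gives the width of this jump at finite $n$. If $|1-2q_n|=c\sqrt{\log\log n/\log n}$, then $\lambda=c^2(\log n)^{c^2-1}\log\log n$. Since $R^*(n,\cdot)$ is $1$-Lipschitz (Section \ref{sec:linear}), we obtain
\[
\lim_{n\to\infty}\RL(n,q_n)=
\begin{cases}
1/2&\text{if } c<1,\\
R^*(1/2)\le(\log2)/2&\text{if } c\ge1 .
\end{cases}
\]

We have not tried to optimize the constants $1/6$, $8$ and $1/34$, and we do not know a closed form for $\kappa$.

Section \ref{sec:leaf} treats leaf bits and proves Theorem \ref{thm:leaf}. Section \ref{sec:linear} proves Theorem \ref{thm:linear} and expresses $R^*(q)$, for each $q$, as an expectation over the infinite tree. Theorem \ref{thm:range} is proved in Section \ref{sec:range}. Section \ref{sec:pref} deals with preferential attachment.

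\subsection{Related work}

Broadcasting on a fixed tree with a known root was analyzed by Evans, Kenyon, Peres, and Schulman \cite{EKPS}. We borrow from them the idea of weighted votes of the leaves, and the bound on the available information by a sum of squared correlations. Mossel, Neeman, and Sly \cite{MNS} gave conditions under which, on regular and Galton--Watson trees, noisy observations are asymptotically as good as exact ones. Theorem \ref{thm:leaf} has a similar flavor, though its proof is different.

Work on recursive trees after \cite{ADLV} has mostly concerned the majority rule and the color counts. Desmarais, Holmgren, and Wagner \cite{DHW} studied the random coloring. Althaus, Hartung, and Steiner \cite{AHS} extended the analysis of majority to wider families of trees. Kardas, Shneer, and Wachtel \cite{KSW} proved linear bounds for majority in those families; for the URRT with all bits visible, their bounds are $8q$ and $4q+O(q^2)$. Briend, Devroye, and Lugosi \cite{BrDL} considered recursive dags. To our knowledge, \eqref{eq:old} has remained the best pair of linear bounds on the optimal risks.

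The posterior $\pi$ is central to root finding; see Haigh \cite{Haigh}, Shah and Zaman \cite{SZ}, Bubeck, Devroye, and Lugosi \cite{BDL}, Crane and Xu \cite{CX}, and, for recent progress, \cite{AFKLT,CDL}. The depth of the centroid was studied by Moon \cite{Moon}, and its limit law was found by Durant and Wagner \cite{DW}. The bound $q\Lambda(1-2q)$ results from combining that law with the analysis of the centroid rule in \cite{ADLV}. We include a short derivation.

\section{Reconstruction from leaf bits -- proof of Theorem \ref{thm:leaf}}\label{sec:leaf}

The plan is to show that the leaf bits would reveal $B_0$ almost without error if the root were known, and that this is enough to imitate the optimal rule when the root is hidden. In this section $z=\theta^2$, $H_k=\sum_{j=1}^k1/j$, and $\sgn(0)=1$.

\subsection{A decomposition of the URRT}

Let $\tau_m$ denote the rooted shape of a URRT with $m$ vertices. The \emph{branches} of a rooted tree are the subtrees rooted at the children of the root. Given their vertex sets, the branches of a URRT are independent URRTs. We also need the following standard formula.

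\begin{lemma}\label{lem:branch}
Let $f\ge0$ be a function of $k+1$ rooted trees. Sum $f(A_1,\dots,A_k,A)$ over all ordered $k$-tuples $A_1,\dots,A_k$ of distinct branches of $\tau_m$, where $A$ is what remains after they are removed. The expectation of this sum is
\[
\sum_{j_1+\dots+j_k<m}\frac{\E f(\tau_{j_1},\dots,\tau_{j_k},\tau_{m-j_1-\dots-j_k})}{j_1\cdots j_k},
\]
where the $k+1$ trees are independent.
\end{lemma}

\begin{proof}
Let $j=j_1+\dots+j_k$. The vertex sets of $A_1,\dots,A_k$ can be chosen in $(m-1)!/((m-1-j)!\prod_i j_i!)$ ways. After that, the $k+1$ recursive trees can be chosen freely, in $(m-1-j)!\prod_i(j_i-1)!$ ways. Divide by the number $(m-1)!$ of recursive trees with $m$ vertices.
\end{proof}

\subsection{Reduction to a known root}

\begin{lemma}\label{lem:transfer}
Consider any random rooted tree. For each vertex $v$, let $\wh B_v\in\{-1,1\}$ be determined by $v$, $T$ and the leaf bits. Then
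\[
\RL(n,q)\le R^*(n,q)+2\P\{\wh B_0\ne B_0\}.
\]
\end{lemma}

\begin{proof}
Let $\wh M=\sum_v\pi(v)\wh B_v$ and $\wh b=\sgn(\wh M)$. This rule uses only $T$ and the leaf bits. By \eqref{eq:reroot},
\[
\E|M-\wh M|\le\E\sum_v\pi(v)|B_v-\wh B_v|=2\P\{\wh B_0\ne B_0\}.
\]
Moreover,
\[
1-2\P\{\wh b\ne B_0\}=\E[\wh bM]\ge\E|\wh M|-\E|M-\wh M|\ge\E|M|-2\E|M-\wh M| .
\]
Now apply Proposition \ref{prop:basic}(a).
\end{proof}

\subsection{The vote of a branch}

Run the broadcast on $\tau_m$, and let
\[
S_m=B_0\sum_{\ell\text{ childless}}\theta^{d(0,\ell)}B_\ell,\qquad a_m=\E S_m,\qquad b_m=\E S_m^2,
\]
where $d$ is the graph distance. In particular, $S_1=a_1=b_1=1$.

\begin{lemma}\label{lem:moments}
For $m\ge2$, we have $\frac12zm^z\le a_m\le z(m-1)^z$ and $b_m\le a_m+2a_m^2$.
\end{lemma}

\begin{proof}
For $m\ge2$, $S_m=\sum_{u\sim0}\theta Z_uS^{(u)}$, where $S^{(u)}$ is the same statistic for the branch at $u$. Since $\E[\theta Z_u]=\E[(\theta Z_u)^2]=z$, Lemma \ref{lem:branch} with $k=1$ and $k=2$ gives
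\[
a_m=z\sum_{j<m}\frac{a_j}j,\qquad
b_m=z\sum_{j<m}\frac{b_j}j+z^2\sum_{i+j<m}\frac{a_ia_j}{ij}\le z\sum_{j<m}\frac{b_j}j+a_m^2 .
\]
Hence $a_2=z$, and $a_{j+1}-a_j=za_j/j$ for $j\ge2$. So $a_m=z\prod_{j=2}^{m-1}(1+z/j)$. The bounds on $a_m$ follow from $(1+1/j)^z\le1+z/j\le (j/(j-1))^z$.

For $b_m$ we use induction and $b_1=a_1$:
\[
b_m\le a_m+2\sum_{j=2}^{m-1}a_j(a_{j+1}-a_j)+a_m^2
\le a_m+\sum_{j=2}^{m-1}(a_{j+1}^2-a_j^2)+a_m^2\le a_m+2a_m^2 .\qedhere
\]
\end{proof}

\subsection{Leaf bits suffice when $\lambda$ is large}

The inequality $\RL(n,q)\ge R^*(n,q)$ is trivial. For the upper bound we may assume $\lambda\ge1$, so that $z>0$.

Let $m_0=\lceil z^{-1/z}\rceil$, and call a subtree \emph{large} if it has at least $m_0$ vertices. Let $\chi(x)$ be the point of $[-2,2]$ nearest to $x$. For $m\ge m_0$, Lemma \ref{lem:moments} gives $a_m\ge1/2$ and $\E(S_m/a_m)^2\le4$. Since $|x-\chi(x)|\le x^2/8$, it follows that
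\begin{equation}\label{eq:clip}
\E\chi(S_m/a_m)\ge1/2\qquad\text{for } m\ge m_0 .
\end{equation}
For $u\sim v$, let $S(v,u)=\sum_\ell\theta^{d(u,\ell)}B_\ell$, where $\ell$ runs over the leaves of $T$ that lie in $T^v_{u\downarrow}$. Define
\[
\wh B_v=\sgn\Bigg(\sgn(\theta)\sum_{u\sim v:\ T^v_{u\downarrow}\text{ large}}\chi\bigg(\frac{S(v,u)}{a_{|T^v_{u\downarrow}|}}\bigg)\Bigg).
\]

Let $K$ be the number of large branches of the root, and $J$ the number of its other branches. Take $v=0$ and condition on the vertex sets of the branches. We have $B_0S(0,u)=Z_uS^{(u)}$, and $\chi$ is odd. So the $K$ summands, multiplied by $B_0\sgn(\theta)$, are independent and lie in $[-2,2]$. By \eqref{eq:clip}, each has mean at least $|\theta|/2$. Hoeffding's inequality gives
\[
\P\{\wh B_0\ne B_0\}\le\E e^{-tK},\qquad t=z/32 .
\]

The degree $K+J$ of the root is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Therefore $\E e^{-2t(K+J)}\le\exp(-(1-e^{-2t})H_n)$. Put $H=H_{m_0-1}$. By Lemma \ref{lem:branch}, the $k$-th factorial moment of $J$ is at most $H^k$, so $\E e^{2tJ}\le\exp((e^{2t}-1)H)$. The Cauchy--Schwarz inequality now gives
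\[
\log\E e^{-tK}\le-c(H_n-H)+(\cosh2t-1)H,\qquad c=\tfrac12(1-e^{-2t}).
\]
Here $z/34\le t-t^2\le c\le1/32$ and $\cosh2t-1\le z^2/256$. Also $H\le1+z^{-1}\log(1/z)$, which implies
\[
H_n-H\ge z^{-1}\log\lambda-1\qquad\text{and}\qquad z^2H\le z^2+1-z\le1 .
\]
Hence $\E e^{-tK}\le e^{1/32+1/256}\lambda^{-1/34}\le\frac32\lambda^{-1/34}$. Lemma \ref{lem:transfer} yields the first assertion of Theorem \ref{thm:leaf}.

\subsection{Leaf bits are useless when $\lambda$ is small}

Revealing the root can only help the statistician. The root is a leaf with probability $\prod_{i=2}^n(1-1/i)=1/n$. Outside this event, only the bits of childless vertices are seen. What follows is a version of the information bound in \cite{EKPS}.

Fix the rooted tree. Let $P_v^\pm$ be the law of the bits of the childless vertices of $T^0_{v\downarrow}$, given $B_v=\pm1$. Put $h_v=1-\sum_\sigma\sqrt{P_v^+(\sigma)P_v^-(\sigma)}$. For $x,y\ge0$, concavity of the square root gives
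\[
\sqrt{((1-q)x+qy)(qx+(1-q)y)}=\sqrt{(1-z)\Big(\frac{x+y}2\Big)^2+zxy}\ge(1-z)\frac{x+y}2+z\sqrt{xy}.
\]
If $v$ has children, their subtrees are independent given $B_v$. So $1-h_v\ge\prod_u(1-zh_u)$, with the product over the children, and thus $h_v\le z\sum_uh_u$. Iterating,
\[
h_0\le\sum_{\ell\text{ childless}}z^{d(0,\ell)} .
\]
The right-hand side has expectation $a_{n+1}$, which is at most $\lambda$ by Lemma \ref{lem:moments}. The total variation distance between $P_0^+$ and $P_0^-$ is at most $\sqrt{2h_0}$. By Jensen's inequality,
\[
1-2\RL(n,q)\le\sqrt{2\lambda}+1/n .
\]
This completes the proof of Theorem \ref{thm:leaf}. From now on, for the URRT, we need only consider $R^*$.

\section{The optimal linear bound -- proof of Theorem \ref{thm:linear}}\label{sec:linear}

\subsection{The slope at zero}

Deleting an edge $e$ splits $T$ in two. Let $x_e$ be the smaller of the $\pi$-masses of the two parts, and set $\kappa_n=\E\sum_ex_e$.

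\begin{lemma}\label{lem:lip}
For all $q,q'\in[0,1]$,
\[
|R^*(n,q)-R^*(n,q')|\le\kappa_n|q-q'|\qquad\text{and}\qquad \kappa_nq(1-q)^{n-1}\le R^*(n,q)\le\kappa_nq .
\]
\end{lemma}

\begin{proof}
Given $T$, the edges are flipped independently. Changing the state of $e$ reverses all bits on one side of $e$. Since $|M|$ is invariant under a global change of sign, we may take this to be the lighter side. So $(1-|M|)/2$ changes by at most $x_e$. Couple the flips for $q$ and $q'$ so that they differ at each edge with probability $|q-q'|$. This proves the first inequality, and also the last one, because $R^*(n,0)=0$. Finally, if $e$ is the only flipped edge, then $(1-|M|)/2=x_e$. This gives the lower bound.
\end{proof}

Thus $\kappa_n=\lim_{q\downarrow0}R^*(n,q)/q$. By Proposition \ref{prop:basic}(c), $\kappa_n$ increases to a limit $\kappa$, and $R^*(q)\le\kappa q$ for all $q$. On the other hand, $R^*(q)\ge R^*(n,q)$ implies $\liminf_{q\downarrow0}R^*(q)/q\ge\kappa_n$ for every $n$. Hence $R^*(q)/q\to\kappa$ as $q\downarrow0$. It remains to identify and estimate $\kappa$.

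This constant has a second meaning. A median $v$ of $\pi$ lies on the heavier side of every edge, so it minimizes $\sum_u\pi(u)d(u,v)$, and the minimum is $\sum_ex_e$. Therefore $\kappa_n$ is the least expected distance between the root and any estimate of it.

\subsection{A formula for the constant}

Let the URRT grow forever. We use the following standard facts \cite{Janson,Pitman}. Almost surely, the proportion of vertices in $T^0_{v\downarrow}$ converges to a limit $s_v>0$, for every $v$. The ratios $s_u/s_v$, for the children $u$ of $v$ in order of birth, form a uniform stick-breaking sequence. They sum to one, and the first of them is a size-biased pick from the sequence. These sequences are independent for different $v$, when vertices are indexed by their Ulam--Harris addresses. Consequently, for $f\ge0$,
\begin{equation}\label{eq:paths}
\E\sum_{0,v_1,\dots,v_k}f(s_{v_1},\dots,s_{v_k})=\int_{1>y_1>\dots>y_k>0}f(y_1,\dots,y_k)\prod_{j=1}^k\frac{dy_j}{y_j},
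\end{equation}
where the sum is over descending paths from the root.

Let $r(y)=y/(1-y)$, and let $(0,v]$ be the set of non-root vertices on the path from $0$ to $v$. For $x\in[0,1]$, define
\[
\omega_x(v)=\prod_{w\in(0,v]}r(xs_w),\qquad W(x)=\sum_v\omega_x(v).
\]
For $x<1$, \eqref{eq:paths} gives
\begin{equation}\label{eq:mean}
\E W(x)=\sum_{k\ge0}\frac1{k!}\Big(\int_0^x\frac{dy}{1-y}\Big)^k=\frac1{1-x}.
\end{equation}
Let $U=s_1$, which is uniform on $[0,1]$. Cutting the edge between $0$ and $1$ leaves two URRTs that are independent of each other and of the evolution of their sizes. So
\begin{equation}\label{eq:rec}
W(x)=W_1(x(1-U))+r(xU)W_2(xU),
\end{equation}
where $W_1$ and $W_2$ are copies of $W$, and $W_1,W_2,U$ are independent. In particular, $W(1)<\infty$ almost surely.

\begin{proposition}\label{prop:formula}
If $\wt W$ is an independent copy of $W$, then
\begin{equation}\label{eq:kappa}
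\kappa=\frac12\int_0^1\E\min\bigg\{\frac{W(x)}{1-x},\frac{\wt W(1-x)}x\bigg\}\,dx .
\end{equation}
Moreover, for every $q\in[0,1]$,
\[
R^*(q)=\frac12-\frac12\,\E\frac{|\sum_v\omega_1(v)B_v|}{W(1)} .
\]
\end{proposition}

\begin{proof}
For $m\le N$, consider the growing URRT at the time when it has $m$ vertices. Put $\omega_{m,N}(v)=\prod_{w\in(0,v]}r(|T^0_{w\downarrow}|/N)$ if $v$ is present, and $\omega_{m,N}(v)=0$ otherwise. Let $W_{m,N}=\sum_v\omega_{m,N}(v)$. Lemma \ref{lem:branch} gives $\E W_{m,N}=1+\sum_{j<m}\E W_{j,N}/(N-j)$, whose solution is
\[
\E W_{m,N}=\frac N{N-m+1}.
\]
Suppose that $N\to\infty$ and $m/N\to x\in(0,1)$. Then $\omega_{m,N}(v)\to\omega_x(v)$ almost surely for each $v$, and $\E W_{m,N}\to\E W(x)$ by \eqref{eq:mean}. By Scheff\'e's lemma,
\begin{equation}\label{eq:l1}
\E\sum_v|\omega_{m,N}(v)-\omega_x(v)|\to0 .
\end{equation}

Now let $u\sim v$ in $T$, with $|T^u_{v\downarrow}|=m$. Let $W_u$ and $W_v$ be the values of $W_{N-m,N}$ and $W_{m,N}$ computed on the rooted trees $T^v_{u\downarrow}$ and $T^u_{v\downarrow}$. By Proposition \ref{prop:basic}(b), these trees have $\pi$-masses $\pi(u)W_u$ and $\pi(u)\frac m{N-m}W_v$. Sum the minimum over ordered pairs $(u,v)$, and apply \eqref{eq:reroot} to $u$. Lemma \ref{lem:branch} then gives
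\[
2\kappa_n=\sum_{m=1}^n\E\min\bigg\{\frac{W_{m,N}}{N-m},\frac{\wt W_{N-m,N}}m\bigg\},
\]
where the two variables are independent. Each term is at most $N/\max\{m,N-m\}^2\le4/N$. So \eqref{eq:kappa} follows from \eqref{eq:l1} and dominated convergence.

For the second formula, note that $\pi(v)/\pi(0)=\omega_{N,N}(v)$. Condition on the evolution of the sizes of the two sides of the edge between $0$ and $1$. Apply \eqref{eq:l1} to each side, with $x=1-U$ and $x=U$. This shows that $\sum_v|\omega_{N,N}(v)-\omega_1(v)|\to0$ in probability. Proposition \ref{prop:basic}(a) and bounded convergence finish the proof.
\end{proof}

\subsection{Numerical bounds}

Put $F(x)=W(x)/(1-x)$, define $\wt F$ from $\wt W$ in the same way, and let $G(x)=F(x)-\wt F(1-x)$. The integrand in \eqref{eq:kappa} is symmetric about $1/2$, and $\int_0^{1/2}\E F(x)\,dx=1$ by \eqref{eq:mean}. Hence
\begin{equation}\label{eq:gap}
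1-\kappa=\int_0^{1/2}\E\, G(x)_+\,dx .
\end{equation}
Expanding each factor $r(xs_w)$ shows that, on $[0,1)$, $W$ is a power series with nonnegative coefficients. It starts with $1+x$, because $\sum_{u\sim0}s_u=1$. Therefore $F$ is convex, $F'(x)\ge2/(1-x)^2$, and
\[
G'(x)\ge\frac2{(1-x)^2}+\frac2{x^2}\ge16 .
\]

\emph{Lower bound on $\kappa$.} The last inequality gives $\int_0^{1/2}G(x)_+\,dx\le G(1/2)_+^2/32$. The variable $G(1/2)=2(W(1/2)-\wt W(1/2))$ is symmetric, so $\E\, G(1/2)_+^2=4\Var\, W(1/2)$. By \eqref{eq:gap} and Lemma \ref{lem:var} below,
\[
1-\kappa\le\tfrac18\Var\, W(1/2)<0.02 .
\]

\emph{Upper bound on $\kappa$.} By \eqref{eq:mean} and \eqref{eq:rec},
\begin{equation}\label{eq:cond}
\E[W(x)\mid U]=\frac1{1-x(1-U)}+\frac{xU}{(1-xU)^2}.
\end{equation}
Integrating over $U>3/4$, we find that the convex function $\Psi(x)=\E[F(x);U>3/4]$ equals
\[
\Psi(x)=\frac1{1-x}\bigg[\frac1{(1-x)(4-3x)}-\frac1x\log\Big(1+\frac{3x^2}{16(1-x)}\Big)\bigg].
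\]
In particular, $\Psi(0.48)>1.1248$ and $\Psi(0.52)>1.376$. Let $\wt U$ be the variable $U$ for the independent copy. Then
\[
\E\, G(x)_+\ge\E[G(x);U>3/4,\wt U\le3/4]=\tfrac34\Psi(x)+\tfrac14\Psi(1-x)-\frac1{4x^2}.
\]
Integrate over $[0.46,0.5]$, and apply Jensen's inequality to the two convex terms. By \eqref{eq:gap},
\[
1-\kappa\ge0.04\Big(\tfrac34\Psi(0.48)+\tfrac14\Psi(0.52)\Big)-\frac1{23}>0.04750-0.04348>0.004 .
\]
Together with Theorem \ref{thm:leaf}, this proves Theorem \ref{thm:linear}, once the following lemma is established.

\subsection{The variance of $W$}

\begin{lemma}\label{lem:var}
$\Var\, W(1/2)\le\frac{35}{23}\big(\frac43-\frac{16}9\log2\big)<0.154$.
\end{lemma}

\begin{proof}
Let $g(x)=\Var\, W(x)$, and let $\phi(x)$ be the variance of \eqref{eq:cond}. We first study $\phi$. The right-hand side of \eqref{eq:cond} is $\sum_{k\ge0}x^kf_k$, where $f_k=(1-U)^k+kU^k$. We have $f_0=f_1=1$ and $\E f_k=1$. For $j,k\ge2$,
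\[
\E[f_jf_k]\ge\frac{1+jk}{1+j+k}\ge1 .
\]
So $\phi$ is a power series with nonnegative coefficients and no terms of degree below four. Consequently $\phi(x)\le16x^4\phi(1/2)$ for $x\le1/2$. Expanding the square and using partial fractions,
\begin{align*}
\phi(1/2)&=2\int_0^{1/2}\Big(\frac1{1/2+y}+\frac y{(1-y)^2}\Big)^2dy-4\\
&=2\Big(1+\frac13+2\Big(\frac23-\frac49\log2\Big)\Big)-4=\frac43-\frac{16}9\log2 .
\end{align*}

Now let $x<1/2$. The sum of $r(xs_u)$ over the children $u$ of any vertex is at most $r(x)<1$. Hence $W(x)\le1/(1-r(x))$, that is,
\[
0\le W(x)-1-x\le\frac{2x^2}{1-2x}.
\]
It follows that $C=\sup_{0<x\le x_1}g(x)/x^4$ is finite for every $x_1<1/2$. Conditioning on $U$ in \eqref{eq:rec} gives
\[
g(x)=\phi(x)+\frac1x\int_0^x(1+r(y)^2)g(y)\,dy .
\]
Since $r(y)\le2y$ on $[0,1/2]$, we obtain $C\le16\phi(1/2)+(\frac15+\frac17)C$. Thus $g(x)\le\frac{35}{23}\cdot16x^4\phi(1/2)$ for all $x<1/2$. Let $x\uparrow1/2$ and use monotone convergence.
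\end{proof}

\section{The whole range of $q$ -- proof of Theorem \ref{thm:range}}\label{sec:range}

\subsection{The centroid rule}

A centroid is a vertex whose removal leaves components of size at most $N/2$. The centroid rule of \cite{ADLV} outputs the bit of such a vertex.

\begin{lemma}\label{lem:centroid}
The probability of error of the centroid rule converges to $q\Lambda(1-2q)$.
\end{lemma}

\begin{proof}
In the infinite tree, the vertices with $s_v>1/2$ form a path from the root. Let $D$ be its length. By \eqref{eq:paths}, $\P\{D\ge k\}=(\log2)^k/k!$, and almost surely no $s_v$ equals $1/2$.

Let $v^*$ be the last vertex of the path. The proportions $|T^0_{u\downarrow}|/N$, for the children $u$ of $v^*$, converge to $s_u$, and their sum converges to $s_{v^*}=\sum_us_u$. So they converge in $\ell^1$. Since $\max_us_u<1/2<s_{v^*}$, the vertex $v^*$ is almost surely the unique centroid for all large $n$.

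Given the tree, $B_{v^*}\ne B_0$ with probability $(1-\theta^D)/2=q\sum_{k=1}^D\theta^{k-1}$. The limiting probability of error is therefore
\begin{equation}\label{eq:cent}
q\sum_{k\ge1}\theta^{k-1}\P\{D\ge k\}=q\Lambda(\theta).\qedhere
\end{equation}
\end{proof}

The function $\Lambda(t)=\int_0^{\log2}e^{ty}dy$ is convex, with $\Lambda(-1)=1/2$ and $\Lambda(1)=1$. Hence
\begin{equation}\label{eq:chord}
q\Lambda(1-2q)\le q-\frac{q^2}2=\frac q2+\frac{q(1-q)}2\qquad\text{for } q\in[0,1].
\end{equation}
This proves both upper bounds of Theorem \ref{thm:range} for $q\le15/16$, and the second one for all $q$.

\subsection{The excess over $q/2$}

The bound $R^*(q)\ge q/2$ in \cite{ADLV} rests on the symmetry between vertices $0$ and $1$. We turn that symmetry into an identity by moving the posterior from the vertices to the edges. For an edge $uv$, let
\[
\rho(uv)=\frac2n\,\pi(u)|T^u_{v\downarrow}|=\frac2n\,\pi(v)|T^v_{u\downarrow}| .
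\]
The two expressions agree by Proposition \ref{prop:basic}(b). Let $\rho_+$ be the total $\rho$-mass of the edges whose two ends have bit $1$, and define $\rho_-$ likewise for the bit $-1$.

\begin{lemma}\label{lem:edge}
For $n\ge1$, $R^*(n,q)=q/2+\E\min\{\rho_+,\rho_-\}$.
\end{lemma}

\begin{proof}
For each $u$, we have $\sum_{v\sim u}\rho(uv)=2\pi(u)$. So $\rho$ is a probability distribution on the edges, and
\[
M=\sum_{uv}\rho(uv)\frac{B_u+B_v}2=\rho_+-\rho_- .
\]
Given $T$, each edge has equal bits at its ends with probability $1-q$. Hence $\E[\rho_++\rho_-]=1-q$, and $\E|M|=1-q-2\E\min\{\rho_+,\rho_-\}$. Apply Proposition \ref{prop:basic}(a).
\end{proof}

The lower bound of Theorem \ref{thm:range} follows by taking $n=3$. With probability $2/3$ the tree is then a path, whose edges have $\rho$-masses $1/4,1/2,1/4$. If only the middle edge is flipped, then $\min\{\rho_+,\rho_-\}=1/4$. By Proposition \ref{prop:basic}(c),
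\[
R^*(q)\ge R^*(3,q)\ge\frac q2+\frac{q(1-q)^2}6 .
\]

\subsection{The case $q>15/16$}

For $q>15/16$ we have $7\le8q$. So the next lemma completes the proof of Theorem \ref{thm:range}.

\begin{lemma}
For all $q\in[0,1]$,
\[
R^*(q)-\frac q2\le\frac{16\sinh\pi-12}{25}\,(1-q)^2\le7(1-q)^2 .
\]
\end{lemma}

\begin{proof}
Say that two edges \emph{conflict} if one is counted in $\rho_+$ and the other in $\rho_-$. Then
\[
\min\{\rho_+,\rho_-\}\le\sqrt{\rho_+\rho_-}\le\sum_{\{e,f\}\text{ in conflict}}\sqrt{\rho(e)\rho(f)} .
\]
Given $T$, two distinct edges with $d$ edges strictly between them conflict with probability $(1-q)^2(1-\theta^d)/2$. Let $Q_d$ be the expected sum of $\sqrt{\rho(e)\rho(f)}$ over all unordered pairs of this kind. Then
\begin{equation}\label{eq:pairs}
\E\min\{\rho_+,\rho_-\}\le(1-q)^2\sum_{d\ge0}\frac{1-\theta^d}2\,Q_d .
\end{equation}

An ordered pair $(e,f)$ corresponds to a unique path $v_0,\dots,v_k$ with $k=d+2$, $e=v_0v_1$ and $f=v_{k-1}v_k$. Put $m_j=|T^{v_0}_{v_j\downarrow}|$. By the definition of $\rho$, we have $\rho(v_jv_{j+1})/\rho(v_{j-1}v_j)=m_{j+1}/(N-m_j)$. Therefore
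\[
\sqrt{\rho(e)\rho(f)}=\pi(v_0)\,\frac{2m_1}n\prod_{j=1}^{k-1}\sqrt{\frac{m_{j+1}}{N-m_j}} .
\]
Apply \eqref{eq:reroot} to $v_0$. By repeated use of Lemma \ref{lem:branch}, the expected number of descending paths from the root with sizes $m_1>\dots>m_k$ is $1/(m_1\cdots m_k)$. Each unordered pair is counted twice, so
\[
Q_d=\frac1n\sum_{N>m_1>\dots>m_k\ge1}\frac1{\sqrt{m_k(N-m_1)}}\prod_{j=2}^{k-1}\frac1{\sqrt{m_j(N-m_j)}} .
\]

Let $L(y,x)=\int_y^x(t(1-t))^{-1/2}dt$. The integrand is convex, so
\[
\sum_{m'<j<m}\frac1{\sqrt{j(N-j)}}\le L(m'/N,m/N).
\]
For fixed $m_1=m$ and $m_k=m'$, the sum of the product over the $d$ intermediate sizes is thus at most $L(m'/N,m/N)^d/d!$. Since $1-\theta^d\ge0$ and
\[
\sum_{d\ge0}\frac{1-\theta^d}2\,\frac{L^d}{d!}=\frac{e^L-e^{\theta L}}2\le\sinh L,
\]
inequality \eqref{eq:pairs} gives
\[
\E\min\{\rho_+,\rho_-\}\le\frac{(1-q)^2}n\sum_{1\le m'<m\le n}\frac{\sinh L(m'/N,m/N)}{\sqrt{m'(N-m)}} .
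\]
The function $L$ is bounded, and $(y(1-x))^{-1/2}$ is integrable and monotone in each variable. By dominated convergence, the factor multiplying $(1-q)^2$ tends to
\[
I=\iint_{0<y<x<1}\frac{\sinh L(y,x)}{\sqrt{y(1-x)}}\,dy\,dx .
\]
Substitute $x=\sin^2\xi$ and $y=\sin^2\eta$, and then put $t=\xi-\eta$. This gives
\begin{align*}
I&=4\iint_{0<\eta<\xi<\pi/2}\sin\xi\,\cos\eta\,\sinh(2\xi-2\eta)\,d\eta\,d\xi\\
&=2\int_0^{\pi/2}\Big[\Big(\frac\pi2-t\Big)\sin t+\cos t\Big]\sinh2t\,dt
=2\Big(\frac{3\sinh\pi+4}{25}+\frac{\sinh\pi-2}5\Big).
\end{align*}
So $I=(16\sinh\pi-12)/25<6.92$, and Lemma \ref{lem:edge} finishes the proof.
\end{proof}

\section{Preferential attachment}\label{sec:pref}

Fix $\beta>0$, and let each new vertex choose its parent $v$ with probability proportional to $\beta$ plus the current number of children of $v$. For this model, \cite{ADLV} shows that reconstruction is possible for $q<1/2$. It bounds $R^*(q)$ by $\gamma q$, where $\gamma=\beta/(\beta+1)$, and it bounds $\RL(q)$ by
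\[
\Big(2+2\gamma+\frac3\gamma\,e^{(3\beta+1)/(\beta+1)}\Big)q .
\]
We reduce the latter constant to $\gamma$ for $q\ne1/2$, and we settle the range $q>1/2$.

\begin{theorem}
For the linear preferential attachment tree with parameter $\beta>0$,
\[
R^*(q)\le\gamma q\,\Lambda(1-2\gamma q)\le\gamma q-\frac{(\gamma q)^2}2<\frac12\qquad\text{for all } q\in[0,1],
\]
and $\RL(q)=R^*(q)$ for all $q\ne1/2$. Hence root-bit reconstruction beats random guessing for every $q\in[0,1]$, and reconstruction from leaf bits does so if and only if $q\ne1/2$.
\end{theorem}

\begin{proof}
Divide all attachment weights by $\beta+1$. A branch with $m$ vertices then has total weight $m-(1-\gamma)$, and a root with $k$ children has weight $\gamma+k(1-\gamma)$. So the branches form a Chinese restaurant process with parameters $(1-\gamma,\gamma)$, and each branch grows as an independent copy of the whole tree; see \cite{Janson}. We use two facts about this process \cite[Chapter 3]{Pitman}. First, the limiting proportions of the blocks sum to one, and the first of them is a size-biased pick with density $\gamma y^{\gamma-1}$. Second, the number of singleton blocks, divided by $n^{1-\gamma}$, converges almost surely to a positive random variable.

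By the first fact, \eqref{eq:paths} holds with the additional factor $\gamma^ky_k^{\gamma-1}$ in the integrand. The proof of Lemma \ref{lem:centroid} therefore applies, now with
\[
\P\{D\ge k\}=\gamma^k\int_{1/2}^1y^{\gamma-2}\,\frac{\log^{k-1}(1/y)}{(k-1)!}\,dy .
\]
The left-hand side of \eqref{eq:cent} becomes
\[
\gamma q\int_{1/2}^1y^{\gamma-2-\gamma\theta}\,dy=\gamma q\,\Lambda(1-2\gamma q).
\]
Together with \eqref{eq:chord} and $\gamma q<1$, this gives the bounds on $R^*(q)$.

By the second fact, the number $K_n$ of leaves adjacent to the root tends to infinity almost surely. For $q\ne1/2$, let $\wh B_v$ be the sign of $\theta\sum_\ell B_\ell$, where $\ell$ runs over the leaves adjacent to $v$. Hoeffding's inequality gives
\[
\P\{\wh B_0\ne B_0\}\le\E e^{-\theta^2K_n/2}\to0 .
\]
Lemma \ref{lem:transfer} holds for every tree model, so $\RL(n,q)-R^*(n,q)\to0$.

Finally, for $q=1/2$ the bits are independent, and the root is a leaf with probability tending to zero. Hence $\RL(1/2)=1/2$.
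\end{proof}

\begin{thebibliography}{99}

\bibitem{ADLV} L. Addario-Berry, L. Devroye, G. Lugosi, and V. Velona. Broadcasting on random recursive trees. \emph{Ann. Appl. Probab.} 32 (2022), 497--528. arXiv:2006.11787.

\bibitem{AFKLT} L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin, and S. T\^etu. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. arXiv:2411.18614, 2024.

\bibitem{AHS} E. Althaus, L. Hartung, and R. Steiner. A random walk approach to broadcasting on random recursive trees. arXiv:2405.04385, 2024.

\bibitem{BrDL} S. Briend, L. Devroye, and G. Lugosi. Broadcasting in random recursive dags. arXiv:2306.01727, 2023.

\bibitem{BDL} S. Bubeck, L. Devroye, and G. Lugosi. Finding Adam in random growing trees. \emph{Random Structures Algorithms} 50 (2017), 158--172.

\bibitem{CDL} R. Coll Josifov, L. Devroye, and G. Lugosi. A study of centrality measures in random recursive trees. arXiv:2603.19493, 2026.

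\bibitem{CX} H. Crane and M. Xu. Inference on the history of a randomly growing tree. \emph{J. R. Stat. Soc. Ser. B} 83 (2021), 639--668.

\bibitem{DHW} C. Desmarais, C. Holmgren, and S. Wagner. Broadcasting induced colourings of random recursive trees and preferential attachment trees. arXiv:2110.15050, 2021.

\bibitem{DW} K. Durant and S. Wagner. On the centroid of increasing trees. \emph{Discrete Math. Theor. Comput. Sci.} 21(4) (2019), \#8.

\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000), 410--433.

\bibitem{Haigh} J. Haigh. The recovery of the root of a tree. \emph{J. Appl. Probab.} 7 (1970), 79--88.

\bibitem{Janson} S. Janson. Random recursive trees and preferential attachment trees are random split trees. \emph{Combin. Probab. Comput.} 28 (2019), 81--99.

\bibitem{KSW} T. Kardas, V. Shneer, and V. Wachtel. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960, 2026.

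\bibitem{Moon} J. W. Moon. On the centroid of recursive trees. \emph{Australas. J. Combin.} 25 (2002), 211--219.

\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.} 26 (2016), 2211--2256.

\bibitem{Pitman} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem{SZ} D. Shah and T. Zaman. Rumors in a network: who's the culprit? \emph{IEEE Trans. Inform. Theory} 57 (2011), 5163--5181.

\end{thebibliography}

\end{document}
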